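# Weak versus Strong Convergence of Tseng's Extragradient Method for Linear and Odd Variational Inequality and Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Xu proved that a Mann iteration built on Tseng's extragradient step converges weakly to a common solution of a monotone Lipschitz variational inequality and a nonexpansive fixed point problem. We show that, within their range of parameters, strong convergence can fail even when both mappings are linear and the step sizes $\lambda_n$ decrease to a positive limit. For eventually monotone step sizes whose increments obey a two-sided power bound, we find the exact condition. The algorithm converges strongly for all linear problems, or equivalently for all problems with odd mappings on a symmetric set, if and only if $\sum n^{-4}|\lambda_n-\lambda_{n+1}|^{-2}=\infty$. For $\lambda_n=\lambda_\infty+cn^{-\gamma}$ with $c\ne0$ and $\gamma>0$, strong convergence holds for all such problems exactly when $\gamma\ge1/2$. The same criterion holds for the algorithms of Takahashi–Toyoda and Nadezhkina–Takahashi. We also obtain a quasi-periodic product of two linear firmly nonexpansive operators that does not converge strongly.

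## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. The mapping $S:C\to C$ is nonexpansive. The mapping $A:C\to H$ is monotone and $\kappa$-Lipschitz, that is,
$$\langle Ax-Ay,x-y\rangle\ge0,\qquad \|Ax-Ay\|\le\kappa\|x-y\|\qquad(x,y\in C).$$
If $\langle Ax-Ay,x-y\rangle\ge\beta\|Ax-Ay\|^2$ on $C$ with $\beta>0$, then $A$ is *$\beta$-inverse strongly monotone*. We write $VI(A;C)$ for the set of $x\in C$ such that $\langle Ax,z-x\rangle\ge0$ for all $z\in C$, and consider the problem of finding
$$x^*\in\Omega:=\operatorname{Fix}(S)\cap VI(A;C).\tag{1.1}$$

Three basic algorithms for (1.1) start from $x_0\in C$ and have the form
$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nSu_n.\tag{1.2}$$
For inverse strongly monotone $A$, Takahashi and Toyoda [18] took
$$u_n=P_C(x_n-\lambda_nAx_n).\tag{1.3}$$
To treat monotone Lipschitz mappings, Nadezhkina and Takahashi [15] used Korpelevich's step [14]:
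$$y_n=P_C(x_n-\lambda_nAx_n),\qquad u_n=P_C(x_n-\lambda_nAy_n).\tag{1.4}$$
Wang and Xu [20] used Tseng's step [19]:
$$y_n=P_C(x_n-\lambda_nAx_n),\qquad u_n=P_C\bigl(y_n-\lambda_n(Ay_n-Ax_n)\bigr).\tag{1.5}$$
By "algorithm (1.5)" we mean (1.2) combined with (1.5), and similarly for the other two. Wang and Xu proved that it converges weakly whenever $\Omega\neq\emptyset$ and the parameters are *admissible*:
$$0<\inf\alpha_n\le\sup\alpha_n<1,\qquad 0<\inf\lambda_n\le\sup\lambda_n<1/\kappa.\tag{1.6}$$
To obtain strong convergence they added a hybrid projection step.

For general nonlinear problems such a modification is expected to be necessary, in view of the counterexamples of Genel and Lindenstrauss [9], Güler [10], Hundal [11] and, recently, Bauschke and Tung [5]. Symmetry is the classical hypothesis under which no modification is needed. Call problem (1.1) *odd* if $C=-C$, $A(-x)=-Ax$ and $S(-x)=-Sx$. In that case $0\in\Omega$. Call it *linear* if $C=H$ and $A,S$ are linear.

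Strong convergence is known for steepest descent on even convex functions [8], for the proximal point method with an odd operator [7], and for the Mann iteration of an odd mapping with a constant parameter [2]. For linear mappings, Bartz, Bauschke and Gao [3] extended the last result to all parameters with $\sum\alpha_n(1-\alpha_n)=\infty$; see also [4]. Products of finitely many orthogonal projections may diverge in norm [16, 13]. By Sakai's theorem [17], however, they converge strongly if they are *quasi-periodic*, that is, if each projection recurs with bounded gaps.

Algorithm (1.5) uses both mappings at every step, so these results suggest that it converges strongly for linear problems. We prove that this is false, and that the answer depends on how fast the step sizes settle down.

Put $\mu_n=|\lambda_n-\lambda_{n+1}|$. We call $(\lambda_n)$ *regular* if it is strictly monotone from some index $n_0\ge1$ on, and there are $K\ge1$ and $1/2<p\le q<2$ with
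$$K^{-1}(n/m)^q\le\mu_m/\mu_n\le K(n/m)^p\qquad(m\ge n\ge n_0).\tag{1.7}$$
Our main result is Theorem 4.5. For admissible parameters with regular step sizes, algorithm (1.5) converges strongly for all linear problems, or equivalently for all odd problems, if and only if
$$\sum_{n\ge n_0}\frac1{n^4\mu_n^2}=\infty.\tag{1.8}$$
The condition does not involve $(\alpha_n)$. For instance, admissible step sizes eventually equal to $\lambda_\infty+n^{-1/2}$ give strong convergence for every odd problem. With $\lambda_\infty+n^{-1/3}$ there is a linear problem on which the convergence is only weak. We know of no earlier linear counterexample for any of the three algorithms.

The sufficiency proof adapts the method of Baillon [1] and of Brézis and Browder [6], which studies inner products of an orbit with its translates. The necessity proof constructs the two operators from the given parameters. It uses the Cayley transform and Koopman's observation [12] that measure-preserving flows act unitarily on $L^2$.

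Section 2 collects notation and estimates. Section 3 proves strong convergence, including several cases in which the step sizes need not be regular. Section 4 constructs the linear counterexamples. Section 5 treats algorithms (1.3) and (1.4) and quasi-periodic products.

## 2. Preliminaries and Notation

We write $\to$ for strong convergence and $\rightharpoonup$ for weak convergence. The normal cone to $C$ at $x\in C$ is $N_Cx$, so that $v-P_Cv\in N_C(P_Cv)$. The letter $M$ denotes a constant that may change from line to line.

**Lemma 2.1** ([20, Theorem 3.1 and (3.2)]). *Suppose that $\Omega\ne\emptyset$ and (1.6) holds. Then algorithm (1.5) converges weakly to a point of $\Omega$, and*
$$\|u_n-x^*\|^2\le\|x_n-x^*\|^2-(1-\kappa^2\lambda_n^2)\|x_n-y_n\|^2\qquad(x^*\in\Omega).$$

It is convenient to study recursions of the form
$$x_{n+1}=x_n-\alpha_n(\lambda_na_n+b_n).\tag{2.1}$$
In general statements about (2.1) we assume only that $(\alpha_n)$ and $(\lambda_n)$ lie in a compact subset of $(0,\infty)$.

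Put $t_n=\sum_{k<n}\alpha_k$. For $t\in[t_n,t_{n+1})$ let $\lambda(t)=\lambda_n$, $a(t)=a_n$, $b(t)=b_n$ and
$$x(t)=x_n-(t-t_n)(\lambda_na_n+b_n).$$
Thus $x(\cdot)$ is continuous and $x'=-\lambda a-b$ almost everywhere.

**Definition 2.2.** A sequence satisfying (2.1) is an *odd orbit* if $\sum(\|a_n\|^2+\|b_n\|^2)<\infty$ and there are summable $e_n\ge0$ such that, for all $m,n$ and both signs,
$$\langle a_m\pm a_n,x_m\pm x_n\rangle\ge-e_m-e_n,\qquad\langle b_m\pm b_n,x_m\pm x_n\rangle\ge-e_m-e_n.\tag{2.2}$$

**Lemma 2.3.** *Apply algorithm (1.5), with admissible parameters, to an odd problem. Put*
$$v_n=y_n-\lambda_n(Ay_n-Ax_n),\qquad a_n=(x_n-v_n)/\lambda_n,\qquad b_n=v_n-Su_n,$$
$$r_n=\|a_n\|+\|b_n\|+\|x_n-y_n\|+\|x_n-u_n\|.\tag{2.3}$$
*Then:*

1. *$a_n\in(A+N_C)y_n$ and $b_n\in(I-S+N_C)u_n$;*
2. *with $K_0$ depending only on $\kappa$ and the parameters,*
$$\sum_{n\ge N}r_n^2\le K_0\|x_N\|^2\qquad(N\ge0);\tag{2.4}$$
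3. *$(x_n)$ is an odd orbit.*

*Proof.* (1) This follows from $x_n-\lambda_nAx_n-y_n\in N_Cy_n$ and $v_n-u_n\in N_Cu_n$.

(2) Since $S0=0$, (1.2) gives
$$\|x_{n+1}\|^2\le(1-\alpha_n)\|x_n\|^2+\alpha_n\|u_n\|^2-\alpha_n(1-\alpha_n)\|x_n-Su_n\|^2.\tag{2.5}$$
Together with Lemma 2.1 at $x^*=0$, this yields
$$\|x_n-y_n\|^2+\|x_n-Su_n\|^2\le M(\|x_n\|^2-\|x_{n+1}\|^2).$$
Moreover $\|x_n-u_n\|\le\|x_n-v_n\|\le2\|x_n-y_n\|$ and $\|b_n\|\le\|x_n-v_n\|+\|x_n-Su_n\|$. Summation gives (2.4).

(3) Relation (2.1) is immediate. The operators in (1) are monotone and have symmetric graphs. Hence
$$\langle a_m\pm a_n,y_m\pm y_n\rangle\ge0,\qquad\langle b_m\pm b_n,u_m\pm u_n\rangle\ge0.$$
Replacing the $y$'s or the $u$'s by the $x$'s changes these products by at most $(r_m+r_n)^2$. So (2.2) holds with $e_n=2r_n^2$. ∎

For regular step sizes we write $\mu(t)=\mu_{\lfloor t\rfloor}$ and $\sigma_j=2^{3j/2}\mu(2^j)$.

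**Lemma 2.4.** *Let $(\lambda_n)$ be regular. Then (1.8) is equivalent to the divergence of $\sum\sigma_j^{-2}$, taken over large $j$. Moreover, there is $M$ such that for all large $T$:*

1. *$|\lambda(t)-\lambda(t')|\le M(1+|t-t'|)\mu(T)$ for $t,t'\in[T/2,2T]$;*
2. *$|\lambda(T)-\lambda(3T/2)|\ge T\mu(T)/M$;*
3. *$\int_0^T|\lambda(t)-\lambda(T)|\,dt\le MT^2\mu(T)$.*

*Proof.* By (1.7), the values of $\mu$ at comparable large arguments are comparable. Grouping (1.8) into dyadic blocks gives the first assertion.

The function $\lambda(\cdot)$ has a jump of size $\mu_n$ at $t_{n+1}$, and $t_n$ is comparable with $n$. The gaps between these points are bounded above and below, and the jumps eventually have one sign. This proves (1) and (2).

For (3), let $N=\lfloor T/\inf\alpha_n\rfloor$. The integral is at most
$$\sum_{n\le N}t_{n+1}\mu_n\le M+M\sum_{n_0\le n\le N}n(N/n)^q\mu_N\le M+MN^2\mu_N.$$
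Since $q<2$, we have $N^2\mu_N\to\infty$, and (3) follows. ∎

## 3. Strong Convergence Theorem

The effect of variable step sizes on an odd orbit is measured by
$$J(s)=\int_s^\infty|\lambda(\tau-s)-\lambda(\tau)|\,\|a(\tau)\|\,d\tau\qquad(s>0).$$

**Lemma 3.1.** *Let $(x_n)$ be an odd orbit with $x_n\rightharpoonup x^*$. Then:*

1. *$\sum(|\langle a_n,x_n\rangle|+|\langle b_n,x_n\rangle|)<\infty$;*
2. *$x_n\to x^*$ if $\liminf_{s\to\infty}J(s)=0$;*
3. *$x_n\to x^*$ if $|\langle a_m,x_n\rangle|\le c_m+c_n$ for all $m,n$, with $(c_n)$ summable.*

*Proof.* (1) By (2.2) with $m=n$, both inner products are at least $-e_n/2$. Also
$$2\alpha_n\bigl(\lambda_n\langle a_n,x_n\rangle+\langle b_n,x_n\rangle\bigr)=\|x_n\|^2-\|x_{n+1}\|^2+\|x_{n+1}-x_n\|^2,$$
and the partial sums of the right side are bounded above. This proves (1). The same identity then shows that $\rho=\lim\|x_n\|$ exists.

(2) Using both signs in (2.2), we get
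$$|\langle a_m,x_n\rangle+\langle a_n,x_m\rangle|\le\langle a_m,x_m\rangle+\langle a_n,x_n\rangle+e_m+e_n,$$
and likewise for $b$. On $[t_n,t_{n+1})$ we have $\|x(t)-x_n\|\le M(\|a_n\|+\|b_n\|)$. By (1) and square summability, there is therefore a function $d\in L^1(0,\infty)$ such that, for all $t,\tau\ge0$,
$$|\langle a(t),x(\tau)\rangle+\langle a(\tau),x(t)\rangle|+|\langle b(t),x(\tau)\rangle+\langle b(\tau),x(t)\rangle|\le d(t)+d(\tau).$$

Fix $s>0$ and let $\Gamma(t)=\langle x(t),x(t+s)\rangle$. Since $x'=-\lambda a-b$, almost everywhere
$$\bigl|\Gamma'(t)-(\lambda(t)-\lambda(t+s))\langle a(t+s),x(t)\rangle\bigr|\le M\bigl(d(t)+d(t+s)\bigr).$$
As $x'\in L^2$, we have $x(t+s)-x(t)\to0$, and so $\Gamma(t)\to\rho^2$. Integration over $[T,\infty)$ gives
$$|\rho^2-\langle x(T),x(T+s)\rangle|\le M\int_T^\infty d(t)\,dt+\int_T^\infty|\lambda(t)-\lambda(t+s)|\,|\langle a(t+s),x(t)\rangle|\,dt,\tag{3.1}$$
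with $M$ independent of $s$ and $T$.

The last integral is at most $MJ(s)$. Let $s\to\infty$ along a sequence on which $J(s)\to0$. Then
$$|\rho^2-\langle x(T),x^*\rangle|\le M\int_T^\infty d(t)\,dt.$$
Letting $T\to\infty$, we find $\rho=\|x^*\|$. Hence $x_n\to x^*$.

(3) After enlarging $d$, we have $|\langle a(\tau),x(t)\rangle|\le d(t)+d(\tau)$. The last integral in (3.1) is then at most $M\int_T^\infty d(t)\,dt$, and we conclude as in (2). ∎

**Theorem 3.2.** *Let problem (1.1) be odd and let the parameters be admissible. Assume one of the following:*

(a) *$\sum(\lambda_n-\lambda_\infty)^2<\infty$ for some $\lambda_\infty$;*

(b) *$(\lambda_n)$ is regular and satisfies (1.8);*

(c) *$(\lambda_n)$ is eventually monotone and $\lambda_n-\lambda_\infty=O(n^{-1/2})$ for some $\lambda_\infty$;*

(d) *$A$ or $I-S$ is cyclically monotone.*

*Then algorithm (1.5) converges strongly to a point of $\Omega$.*

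Case (d) places no further restriction on the step sizes. It applies when $A$ is the gradient of a convex function, or when $S$ is a metric projection.

*Proof.* By Lemmas 2.1 and 2.3, $(x_n)$ is an odd orbit converging weakly to a point of $\Omega$. We verify one of the conditions of Lemma 3.1.

(a) The Cauchy–Schwarz inequality gives
$$J(s)\le2\|\lambda(\cdot)-\lambda_\infty\|_{L^2(0,\infty)}\|a\|_{L^2(s,\infty)}\to0.$$

(b) We average over the shift $s$. For $T=2^j$ put
$$\bar J_j=\frac1T\int_T^{2T}J(s)\,ds=\int_T^\infty k_T(\tau)\|a(\tau)\|\,d\tau,$$
where
$$k_T(\tau)=\frac1T\int_T^{\min(2T,\tau)}|\lambda(\tau-s)-\lambda(\tau)|\,ds.$$
Let $j$ be large. Use Lemma 2.4(3) when $T\le\tau\le4T$, and Lemma 2.4(1) when $\tau>4T$. In both cases
$$k_T(\tau)\le MT\mu(\tau)\le MT\mu(T)(T/\tau)^p.$$

The numbers $\delta_i=\|a\|_{L^2(2^i,2^{i+1})}$ are square summable, and $\int_{2^i}^{2^{i+1}}\|a\|\le2^{i/2}\delta_i$. Consequently
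$$\bar J_j\le M\sigma_j\sum_{i\ge j}2^{-(p-1/2)(i-j)}\delta_i.$$
Since $p>1/2$, Young's convolution inequality shows that $(\bar J_j/\sigma_j)$ is square summable. But $\sum\sigma_j^{-2}=\infty$. Thus $\liminf\bar J_j=0$, and so $\liminf_{s\to\infty}J(s)=0$.

(c) Here $|\lambda(t)-\lambda_\infty|\le Mt^{-1/2}$, which gives $k_T\le MT^{-1/2}$ on $[T,\infty)$. For large $T$, monotonicity gives
$$\int_{4T}^\infty k_T\le\int_{4T}^\infty|\lambda(\tau-2T)-\lambda(\tau)|\,d\tau=\int_{2T}^{4T}|\lambda(t)-\lambda_\infty|\,dt\le MT^{1/2}.$$
Hence $\|k_T\|_{L^2(T,\infty)}\le M$, and $\bar J_j\le M\|a\|_{L^2(T,\infty)}\to0$.

(d) If $A$ is cyclically monotone, so is $A+N_C$. Apply the cyclic inequality to the points $(y_m,a_m)$, $\pm(y_n,a_n)$, $(0,0)$ of its graph. This gives
$$|\langle a_m,y_n\rangle|\le\langle a_m,y_m\rangle+\langle a_n,y_n\rangle.$$
By Lemma 3.1(1) and (2.4), the hypothesis of Lemma 3.1(3) holds with $c_n=|\langle a_n,x_n\rangle|+2r_n^2$.

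If $I-S$ is cyclically monotone, the same estimate holds for $b_n$ and $u_n$. We then apply Lemma 3.1(3) to the recursion written as $x_{n+1}=x_n-\alpha_n\lambda_n(\lambda_n^{-1}b_n+a_n)$. ∎

## 4. Weak Convergence without Strong Convergence

We first reduce the search for a linear counterexample to the construction of a curve on the unit sphere.

**Definition 4.1.** A *skew path* for $\lambda(\cdot)$ consists of a separable real Hilbert space $H$, a locally Lipschitz curve $z:[0,\infty)\to H$, and square integrable functions $f,g:[0,\infty)\to H$ with the following properties:

(a) $\|z(t)\|=1$ for all $t$, and $z(t)\rightharpoonup0$ as $t\to\infty$;

(b) $z'=-\lambda f-g$ almost everywhere;

(c) for all $s,t\ge0$,
$$\langle f(t),z(s)\rangle+\langle z(t),f(s)\rangle=0,\qquad\langle g(t),z(s)\rangle+\langle z(t),g(s)\rangle=0.$$

**Lemma 4.2.** *Suppose that a skew path exists, and let $\eta\ge1$. Then there are linear $\eta$-inverse strongly monotone operators $A,B$ on $H$, and numbers $\varepsilon_N\to0$, with the following property. Whenever (2.1) holds with $a_n=Ay_n$ and $b_n=Bu_n$ for some vectors $y_n,u_n$, we have*
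$$|\langle x_n,z(t_n)\rangle-\langle x_N,z(t_N)\rangle|\le\varepsilon_N\Bigl(\sum_{k\ge N}r_k^2\Bigr)^{1/2}\qquad(n\ge N),\tag{4.1}$$
*where $r_k$ is given by (2.3).*

*Proof.* By (c), the families $z(t)+\eta f(t)$ and $z(t)-\eta f(t)$ have the same Gram matrix. So the assignment
$$V\bigl(z(t)+\eta f(t)\bigr)=z(t)-\eta f(t)$$
defines a linear isometry between their closed spans. Extend $V$ by zero on the orthogonal complement of its domain. Then $\|V\|\le1$, and
$$\langle Vx,z(t)-\eta f(t)\rangle=\langle x,z(t)+\eta f(t)\rangle\qquad(x\in H).$$
The operator $A=(I-V)/(2\eta)$ is $\eta$-inverse strongly monotone. In terms of $A$, the last identity reads
$$\langle Ax,z(t)\rangle+\langle x,f(t)\rangle=\eta\langle Ax,f(t)\rangle.$$
Define $B$ from $g$ in the same way.

For almost every $t\in[t_k,t_{k+1})$, these identities and (b) give
$$\frac d{dt}\langle x(t),z(t)\rangle=-\lambda_k\langle\eta a_k+x(t)-y_k,f(t)\rangle-\langle\eta b_k+x(t)-u_k,g(t)\rangle.$$
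The right side is at most $Mr_k(\|f(t)\|+\|g(t)\|)$ in absolute value, where $M$ depends only on $\eta$ and the parameters. Integration and the Cauchy–Schwarz inequality prove (4.1) with
$$\varepsilon_N=M\bigl(\|f\|_{L^2(t_N,\infty)}+\|g\|_{L^2(t_N,\infty)}\bigr).\qquad∎$$

The skew path will be a pulse travelling along a line. Pure translation satisfies (a)–(c), but it has constant speed in $H$, so its derivative is not square integrable. We slow the pulse down in stages. At each stage we delay it by an amount stored in a new coordinate. We then move that coordinate at a speed proportional to $\lambda(t)$. Because $\lambda$ changes during the passage, this cancels most of the previous time derivative.

**Lemma 4.3.** *Suppose that there are numbers $0=s_0'<s_1<s_1'<s_2<s_2'<\cdots$ and $h_j\ne0$ such that $s_j'\to\infty$, $s_j'=O(2^j)$, and*
$$|\lambda(s_j+\tau)-\lambda(s_j'+\tau)-h_j|\le|h_j|/4\qquad(0\le\tau\le2^j,\ j\ge1),\tag{4.2}$$
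$$\sum_{j\ge1}2^{-j}h_j^{-2}<\infty.\tag{4.3}$$
*Then there is a skew path for $\lambda(\cdot)$.*

*Proof.* **Step 1: the profiles.** Fix a smooth function $\chi$ supported in $(0,1)$ with $\|\chi\|_{L^2}=1$. Put
$$\chi_j(\theta)=2^{-(j-1)/2}\chi(2^{-(j-1)}\theta).$$
Then $\chi_j$ is supported in $(0,2^{j-1})$, $\|\chi_j\|_{L^2}=1$, and $\|\chi_j'\|_{L^2}=c2^{-j}$ for a constant $c$.

Write $\theta^j=(\theta_1,\dots,\theta_j)$. Starting from $\varphi_0(\tau)=\chi(\tau)$, define functions on $\mathbb R^{1+j}$ by
$$\psi_j(\tau,\theta^j)=\varphi_{j-1}(\tau-\theta_j,\theta^{j-1})\,\chi_j(\theta_j),$$
$$\varphi_j(\tau,\theta^j)=\psi_j\Bigl(\tau,\theta^{j-1},\theta_j-\frac1{h_j}\int_{s_j+\tau}^{s_j'+\tau}\lambda\Bigr).$$
Both changes of variables are bi-Lipschitz shears, so they preserve Lebesgue measure and the chain rule holds almost everywhere. By induction, $\psi_j$ and $\varphi_j$ are Lipschitz, have compact support and unit $L^2$ norm, and vanish unless $0\le\tau\le2^j$.

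Let $\nu_j=\|\partial_\tau\varphi_j\|_{L^2}$, and set
$$P_j=(\partial_\tau\varphi_{j-1})(\tau-\theta_j,\theta^{j-1})\chi_j(\theta_j),\qquad Q_j=\varphi_{j-1}(\tau-\theta_j,\theta^{j-1})\chi_j'(\theta_j).$$
Then $\|P_j\|_{L^2}=\nu_{j-1}$, $\|Q_j\|_{L^2}=c2^{-j}$, and
$$\partial_\tau\psi_j=P_j,\qquad\partial_{\theta_j}\psi_j=Q_j-P_j.$$
Therefore $\partial_\tau\varphi_j$ is the composition of the second shear with
$$(1-\omega_j(\tau))P_j+\omega_j(\tau)Q_j,\qquad\omega_j(\tau)=\frac{\lambda(s_j+\tau)-\lambda(s_j'+\tau)}{h_j}.$$
By (4.2), $|1-\omega_j|\le1/4$ on $[0,2^j]$. Hence $\nu_j\le\frac14\nu_{j-1}+\frac54c2^{-j}$, which implies
$$\nu_j\le M2^{-j}.\tag{4.4}$$

**Step 2: the space.** Let $D_j=[s_{j-1}',s_j)$, $E_j=[s_j,s_j')$ and $L_j=s_j-s_{j-1}'$. Define the weight
$$W(\xi,\theta)=1+|\theta_j|/L_j\quad\text{for }\xi\in D_j,\qquad W(\xi,\theta)=1\quad\text{for all other }\xi.$$
Put
$$H_k=L^2\bigl((-\infty,s_k')\times\mathbb R^k,\ W\,d\xi\,d\theta^k\bigr).$$
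We embed $H_k$ isometrically in $H_{k+1}$ by extending functions by zero in $\xi$ and multiplying them by $\chi_{k+1}(\theta_{k+1})$. Let $H$ be the completion of $\bigcup_kH_k$. It is separable.

**Step 3: the curve.** For $t\ge0$ define
$$Z(t,\xi,\theta)=\begin{cases}\varphi_0(t-\xi),&\xi<0,\\[4pt]\varphi_{j-1}\Bigl(t-\xi-\theta_j\dfrac{\xi-s_{j-1}'}{L_j},\ \theta^{j-1}\Bigr)\chi_j(\theta_j),&\xi\in D_j,\\[8pt]\psi_j\Bigl(t-\xi,\ \theta^{j-1},\ \theta_j-\dfrac1{h_j}\displaystyle\int_{s_j+t-\xi}^t\lambda\Bigr),&\xi\in E_j.\end{cases}$$
When we work in $H_k$, each expression is multiplied by $\chi_i(\theta_i)$ for every coordinate $\theta_i$, $i\le k$, that does not appear in it.

The formulas agree at the endpoints of the intervals, so $Z$ is locally Lipschitz. It vanishes for $\xi>t$. For $t$ in a compact subset of $[0,s_k')$, its support in $(\xi,\theta^k)$ lies in a fixed compact subset of $(-\infty,s_k')\times\mathbb R^k$. Thus $z(t)=Z(t,\cdot)$ belongs to $H_k$ for $t<s_k'$. This is consistent with the embeddings and defines a locally Lipschitz curve in $H$. Put
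$$f(t)=\sum_j h_j^{-1}\mathbf 1_{E_j}(\xi)\,\partial_{\theta_j}Z(t,\cdot),\qquad g(t)=W^{-1}\partial_\xi Z(t,\cdot).$$

Direct differentiation gives, almost everywhere,
$$W\partial_tZ+\partial_\xi Z=0\quad(\xi<0\text{ or }\xi\in D_j),$$
$$\partial_tZ+\partial_\xi Z=-h_j^{-1}\lambda(t)\,\partial_{\theta_j}Z\quad(\xi\in E_j).$$
In the first equation we used that $\theta_j>0$ on the support of $Z$ over $D_j$. This proves property (b) of Definition 4.1.

For (c), choose $k$ with $s,t<s_k'$ and let $Y=Z(t,\cdot)Z(s,\cdot)$. Since $W=1$ on each $E_j$, the two expressions in (c) equal
$$\sum_{j\le k}h_j^{-1}\int_{E_j\times\mathbb R^k}\partial_{\theta_j}Y\,d\xi\,d\theta^k\qquad\text{and}\qquad\int\partial_\xi Y\,d\xi\,d\theta^k.$$
Both vanish because $Y$ is Lipschitz with compact support.

By (b) and (c), $\|z(t)\|$ is constant, and $\|z(0)\|=1$. If $t>s_k'+2^k$, then $Z(t,\cdot)$ vanishes for $\xi<s_k'$, so $z(t)$ is orthogonal to $H_k$. Hence $z(t)\rightharpoonup0$, which proves (a).

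**Step 4: square integrability.** We fix $\xi$ and integrate first in $(t,\theta)$. Each substitution in the definition of $Z$ then preserves measure. The region $\xi<0$ contributes a finite amount to $\int_0^\infty\|z'\|^2dt$, since the pulse has left it by time $1$.

Over $D_j$ we have $f=0$, and $W\le1+2^j/L_j$ on the support of $Z$. By (4.4) and $L_j=O(2^j)$, the contribution of $D_j$ to $\int\|z'\|^2dt$ is at most
$$(L_j+2^j)\nu_{j-1}^2\le M2^{-j}.$$

Over $E_j$ we have
$$\partial_{\theta_j}Z=Q_j-P_j,\qquad\partial_tZ=P_j+\frac{\lambda(s_j+t-\xi)-\lambda(t)}{h_j}(Q_j-P_j),$$
where $P_j$ and $Q_j$ are evaluated at the argument of $\psi_j$. The function $\lambda$ is bounded, and so is $(h_j)$ by (4.2). Hence, for fixed $\xi\in E_j$, both $\partial_tZ$ and $h_j^{-1}\partial_{\theta_j}Z$ have norm at most $M2^{-j}/|h_j|$ in $L^2(dt\,d\theta)$. As $E_j$ has length $O(2^j)$, it contributes at most $M2^{-j}h_j^{-2}$ to $\int(\|z'\|^2+\|f\|^2)\,dt$.

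By (4.3), $z'$ and $f$ are square integrable. So is $g=-z'-\lambda f$. ∎

**Theorem 4.4.** *Let $\kappa>0$ and let the parameters be admissible. Assume one of the following:*

(a) *$(\lambda_n)$ is regular and the series in (1.8) converges;*

(b) *$\lambda_n$ takes two distinct values alternately on the successive blocks $2^i\le n<2^{i+1}$.*

*Then there is a linear problem on $\ell^2$, with $A$ being $\kappa^{-1}$-inverse strongly monotone and $S$ firmly nonexpansive, for which algorithm (1.5) satisfies:*

(i) *$\Omega=\{0\}$, and $x_n\rightharpoonup0$ for every $x_0$;*

(ii) *$\lim\|x_n\|>0$ for every $x_0$ outside a proper closed subspace.*

*Proof.* We first verify the hypotheses of Lemma 4.3. Let $k$ be a large fixed integer.

In case (a), take $s_j=2^{j+k}$, $s_j'=\frac32s_j$ and $h_j=\lambda(s_j)-\lambda(s_j')$. With the constant $M$ of Lemma 2.4, we have $|h_j|\ge s_j\mu(s_j)/M$. The left side of (4.2) is at most
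$$2M(1+2^j)\mu(s_j)\le4M^22^{-k}|h_j|.$$
So (4.2) holds if $k$ is large. Also $2^{-j}h_j^{-2}\le M^22^k\sigma_{j+k}^{-2}$, which gives (4.3).

In case (b), take $s_j'=t_{2^{j+k}}$ and $s_j=s_j'-2^{j+1}$. If $k$ is large, $\lambda(\cdot)$ is constant on intervals of length greater than $2^{j+1}$ on either side of $s_j'$. Hence $\lambda(s_j+\tau)-\lambda(s_j'+\tau)$ is a constant $h_j$ for $0\le\tau\le2^j$, and $|h_j|>0$ does not depend on $j$. So (4.2) and (4.3) hold.

In both cases a skew path exists. Take $A,B$ from Lemma 4.2 with $\eta\ge\max(1,1/\kappa)$, and put $S=I-B$ and $C=H$. Then $\|A\|,\|B\|\le1/\eta$, and $S$ is firmly nonexpansive. In Lemma 2.3 we now have $v_n=u_n$, $a_n=Ay_n$ and $b_n=Bu_n$. The algorithm reads $x_{n+1}=T_nx_n$, where
$$T_n=I-\alpha_n\bigl(\lambda_nA(I-\lambda_nA)+B(I-\lambda_nA+\lambda_n^2A^2)\bigr).$$
Fix $\eta$ so large that $\|I-T_n\|<1$ for all $n$. Then every $T_n$ is invertible.

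Choose $N$ with $\varepsilon_N\sqrt{K_0}\le1/2$, and then choose $x_0$ so that $x_N=z(t_N)$. By (4.1) and (2.4),
$$\langle x_n,z(t_n)\rangle\ge1/2\qquad(n\ge N).$$
Since $z(t_n)\rightharpoonup0$, the sequence $(x_n)$ cannot converge strongly.

(i) We have $\Omega=\ker A\cap\ker B$. The range of a linear monotone operator is orthogonal to its kernel, so $\Omega^\perp$ is invariant under $A$ and $B$. The sequence $(x_n-P_\Omega x_0)$ is a run of the algorithm in $\Omega^\perp$, and it converges weakly but not strongly. Hence $\Omega^\perp$ is infinite dimensional and may be identified with $\ell^2$. The restricted problem has $0$ as its only solution, and Lemma 2.1 gives (i).

(ii) By Lemma 2.1 and (2.5), $\|T_n\|\le1$. So $\lim\|x_n\|$ always exists, and the starting points for which it is zero form a closed subspace. We have just found a point outside this subspace. ∎

**Theorem 4.5.** *Let $\kappa>0$, let the parameters be admissible, and let $(\lambda_n)$ be regular. Then the following are equivalent:*

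(i) *algorithm (1.5) converges strongly for every odd problem and every starting point;*

(ii) *it converges strongly for every linear problem on $\ell^2$ and every starting point;*

(iii) *condition (1.8) holds.*

*Proof.* Linear problems are odd, so (i) implies (ii). Theorem 4.4(a) shows that (ii) implies (iii), and Theorem 3.2(b) shows that (iii) implies (i). ∎

**Corollary 4.6.** *Let the parameters be admissible, and suppose that $\lambda_n=\lambda_\infty+cn^{-\gamma}(\log n)^\delta$ for large $n$, where $c\ne0$, $\gamma>0$ and $\delta\in\mathbb R$. Then each of (i) and (ii) above holds if and only if*
$$\gamma>1/2,\qquad\text{or}\qquad\gamma=1/2\ \text{ and }\ \delta\le1/2.$$
*Both fail if $\lambda_n=\lambda_\infty+c/\log n$ for large $n$, with $c\ne0$.*

*Proof.* If $\gamma>1/2$, apply Theorem 3.2(a). Otherwise $\mu_n$ is comparable with $n^{-1-\gamma}(\log n)^\delta$. The step sizes are then regular, and the series in (1.8) is comparable with $\sum n^{2\gamma-2}(\log n)^{-2\delta}$. In the last case $\mu_n$ is comparable with $1/(n\log^2n)$, so the step sizes are regular and the series converges. ∎

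## 5. Related Algorithms

Algorithm (1.4) converges weakly to a point of $\Omega\ne\emptyset$ under (1.6), by [15]. For algorithm (1.3) we fix $\beta>0$, consider only $\beta$-inverse strongly monotone $A$, and replace $1/\kappa$ by $2\beta$ in (1.6). Weak convergence to a point of $\Omega\ne\emptyset$ then holds by [18].

**Theorem 5.1.** *With these conventions, Theorem 3.2(a)–(c), Theorem 4.5 and Corollary 4.6 also hold for algorithms (1.3) and (1.4).*

*Proof.* Consider an odd problem, and put $y_n=x_n$ in the case of (1.3). Relation (2.1) holds with
$$a_n=(x_n-u_n)/\lambda_n=Ay_n+\zeta_n,\quad\zeta_n\in N_Cu_n,\qquad b_n=(I-S)u_n.$$
For (1.3), firm nonexpansiveness of $P_C$ gives
$$\|u_n\|^2\le\|x_n\|^2-\lambda_n(2\beta-\lambda_n)\|Ax_n\|^2-\lambda_n^2\|\zeta_n\|^2.$$
For (1.4), the standard extragradient estimate [14, 15] gives
$$\|u_n\|^2\le\|x_n\|^2-(1-\kappa\lambda_n)\bigl(\|x_n-y_n\|^2+\|y_n-u_n\|^2\bigr).$$
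In each case (2.4) follows from (2.5).

The numbers $c_n=\langle\zeta_n,u_n-y_n\rangle\ge0$ are summable. For (1.3) this holds because both factors are square summable. For (1.4), the vector $\zeta_n'=(x_n-y_n)/\lambda_n-Ax_n$ lies in $N_Cy_n$, so
$$c_n\le\langle\zeta_n-\zeta_n',u_n-y_n\rangle\le\kappa\|x_n-y_n\|\,\|u_n-y_n\|.$$

Since $\pm y_n\in C$, we have $\langle\zeta_m,y_m\pm y_n\rangle\ge-c_m$. As $A$ is odd and monotone,
$$\langle a_m\pm a_n,y_m\pm y_n\rangle\ge-c_m-c_n.$$
The mapping $I-S$ is also odd and monotone. As in Lemma 2.3, $(x_n)$ is therefore an odd orbit, with $e_n=c_n+2r_n^2$. The proofs of Theorem 3.2(a)–(c) use only this fact and weak convergence.

It remains to supply the counterexamples. When $C=H$, algorithms (1.4) and (1.5) coincide. For (1.3), the proof of Theorem 4.4 applies with $\eta\ge\beta$ sufficiently large and
$$T_n=I-\alpha_n\bigl(\lambda_nA+B(I-\lambda_nA)\bigr).\qquad∎$$

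The construction also shows that Sakai's theorem [17] does not extend from orthogonal projections to linear firmly nonexpansive operators.

**Theorem 5.2.** *There are linear firmly nonexpansive operators $R_1,R_2$ on $\ell^2$, a vector $x_0$, and indices $i_k\in\{1,2\}$ such that:*

(i) *any three consecutive indices include both $1$ and $2$;*

(ii) *the sequence $R_{i_k}\cdots R_{i_1}x_0$ does not converge strongly.*

*Proof.* Let $\alpha_n=1$ and $\lambda_0=1$, and let $\lambda_n$ take the values $1$ and $2$ alternately on dyadic blocks. The verification of case (b) in Theorem 4.4 gives a skew path, whose space we identify with $\ell^2$. Take $A,B$ from Lemma 4.2 with $\eta=2$. Then $R_1=I-A$ and $R_2=I-B$ are firmly nonexpansive and invertible.

Consider $x_{n+1}=R_2R_1^{\lambda_n}x_n$. Its factors satisfy (i). It has the form (2.1) with $a_n=Ay_n$ and $b_n=Bu_n$, where
$$y_n=\frac1{\lambda_n}\sum_{i=0}^{\lambda_n-1}R_1^ix_n,\qquad u_n=R_1^{\lambda_n}x_n.$$
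Summing $\|x-R_ix\|^2\le\|x\|^2-\|R_ix\|^2$ over the successive factors gives (2.4). As in Theorem 4.4, we can choose $x_0$ so that $\langle x_n,z(t_n)\rangle\ge1/2$ for all large $n$. This proves (ii). ∎

**Remark 5.3.** Theorem 4.5 is a characterization for regular step sizes only. For arbitrary admissible step sizes, the bound $\lambda_n-\lambda_\infty=O(n^{-\gamma})$ guarantees strong convergence for odd problems when $\gamma>1/2$, by Theorem 3.2(a). It does not when $\gamma<1/2$, even for linear problems. At $\gamma=1/2$ it suffices for eventually monotone step sizes, by Theorem 3.2(c). We do not know whether monotonicity can be dropped in this borderline case.
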